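# Split equality problems in separable Hilbert spaces: generic strong convergence for compact-valued nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given closed convex sets $C_j\subseteq H_1$, $Q_j\subseteq H_2$ and bounded linear operators $A$, $B$, the multiple-sets split equality problem (MSSEP) asks for $x\in\bigcap_{j=1}^N C_j$ and $y\in\bigcap_{j=1}^N Q_j$ with $Ax=By$. Wu, Chen and Shi solve it by an iteration in which multi-valued mappings replace the projections, and they derive strong convergence from semi-compactness. We ask how their iteration behaves for a typical choice of the mappings. We consider nonexpansive mappings $R$ with $Rp=\{p\}$ at each point of their own constraint set. For every consistent MSSEP in separable Hilbert spaces, we prove that a Baire generic family of such mappings with compact values gives strong convergence to a solution, for all initial points, admissible parameters and selections. No compactness or regularity of the constraint sets is needed. For closed bounded values the conclusion fails: for the positive cone of $\ell^2$ and a suitable single linear equation, the generic mapping has an orbit that converges only weakly.

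**Keywords:** split equality problem; multi-valued mapping; strong convergence; Baire category; sweeping process

## 1 Introduction and preliminaries

In what follows, $H_1,H_2,H_3$ are real Hilbert spaces, and $H_1,H_2$ are separable. For a Hilbert space $X$, we write $CB(X)$ for its nonempty closed bounded subsets and $\tilde H$ for the Hausdorff metric. If $C\subseteq X$ is nonempty, closed and convex, then $P_C$ is the projection onto $C$ and $C^\delta=\{x:d(x,C)\le\delta\}$.

**Definition 1.1** Let $\mathcal N_b(C)$ be the set of mappings $R:X\to CB(X)$ such that

(i) $\tilde H(Rx,Ry)\le\|x-y\|$ for all $x,y\in X$;

(ii) $Rp=\{p\}$ for all $p\in C$.

Let $\mathcal N_c(C)$ and $\mathcal N_s(C)$ consist of its compact-valued and its single-valued members, respectively. All three spaces are complete for the metric
$$\varrho(R,R')=\sup_{x\in X}\frac{\tilde H(Rx,R'x)}{1+\|x\|}.$$
A property is *generic* if it holds on a dense $G_\delta$ set.

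The split feasibility problem and its multiple-sets version go back to Censor and Elfving [1] and Censor *et al.* [2], and the split equality problem (SEP) to Moudafi [3]. Wu, Chen and Shi [4] studied the MSSEP: given closed convex sets $C_j\subseteq H_1$, $Q_j\subseteq H_2$ and bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$, find
$$x\in\bigcap_{j=1}^NC_j,\quad y\in\bigcap_{j=1}^NQ_j\quad\text{with}\quad Ax=By.\tag{1.1}$$
The SEP is the case $N=1$. Put $H=H_1\times H_2$, $G=[A,-B]$ and $V=\ker G$. We assume that the solution set $\Gamma$ is nonempty. After a translation, $0\in\Gamma$.

For $*\in\{b,c,s\}$, let $\mathcal F_*=\prod_j\big(\mathcal N_*(C_j)\times\mathcal N_*(Q_j)\big)$, with the sum metric, again written $\varrho$. For a *family* $\mathbf R=(R_1^j,R_2^j)_{j=1}^N\in\mathcal F_*$, put $R_j(x,y)=R_1^jx\times R_2^jy$.

**Algorithm 1.2** [4] Let $\gamma>0$, $\gamma\|G\|^2<2$ and $0<\inf\alpha_n\le\sup\alpha_n<1$. Put $T=\mathrm{Id}-\gamma G^*G$ and $i(n)=(n\bmod N)+1$. From $w_0\in H$, compute
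$$u_n=Tw_n,\qquad v_n\in R_{i(n)}u_n,\qquad w_{n+1}=\alpha_nu_n+(1-\alpha_n)v_n.$$
We call any such sequence $\{w_n\}$ an *orbit* of $\mathbf R$.

In [4] the mappings are quasi-nonexpansive and demi-closed at the origin, with fixed point sets $C_j$, $Q_j$. Condition (ii) is implicit there, in the estimate $\|v_n-p\|\le\tilde H(Ru_n,Rp)$. The orbits converge weakly, and they converge strongly if some pair $R_1^j,R_2^j$ is semi-compact. However, the fixed point set of a semi-compact mapping is boundedly compact. In infinite dimensions this excludes balls, half-spaces and positive cones.

Hundal [5] showed that even alternating projections may converge only weakly; see Bauschke and Tung [6] for simpler examples. Strong convergence is usually recovered by assuming bounded regularity of the problem [7, 8] or by changing the algorithm [9]. Generic convergence of iterates was proved by De Blasi and Myjak [10] and developed by Reich and Zaslavski [11]; see [12] for compact-valued mappings. There the mappings may change their fixed points, or must all keep one common set, so they can be perturbed into contractions towards a point or that set. This is not possible here, because each mapping sees only one variable and must keep its own constraint set.

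Our purpose is to decide whether Algorithm 1.2 converges strongly for a typical family once the problem is fixed. The answer depends on the values of the mappings.

- For every consistent problem (1.1), all orbits of a generic family in $\mathcal F_c$, or in $\mathcal F_s$, converge strongly to solutions (Theorem 3.4).
- In $\mathcal F_b$ the opposite can be generic. We determine exactly when for the problem $x\in C$, $Ax=0$, where $C$ is an acute cone, $A$ has closed range and $0$ is the only solution (Theorem 4.3).
- The generic set in Theorem 3.4 cannot in general be chosen independently of the linear operators (Theorem 4.4).

The main step is Theorem 2.4. It uses Brouwer's theorem to synchronize separate outer approximations of the constraint sets, so that their intersection sweeps every point of $V$ into $\Gamma$ in norm.

The proofs use the following notions and facts. For standard convex analysis we refer to [13].

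**Definition 1.3** Let $R\in\mathcal N_b(C)$, and consider all bounded sequences $\{x_n\}$ with $d(x_n,Rx_n)\to0$. The mapping $R$ is

(1) *semi-compact* if each of them has a norm convergent subsequence;

(2) *demi-closed at the origin* if their weak cluster points lie in $\operatorname{Fix}(R)=\{x:x\in Rx\}$;

(3) *regular* if each of them satisfies $d(x_n,C)\to0$.

A family is *regular* if all its members are. It is *strongly convergent* if every orbit, for all choices allowed in Algorithm 1.2, converges in norm to a point of $\Gamma$.

A regular mapping is demi-closed at the origin and has $\operatorname{Fix}(R)=C$.

**Lemma 1.4** [4, 7] *If $q\in V$ and $R_jq=\{q\}$ for all $j$, then*
$$\|w_{n+1}-q\|^2\le\|w_n-q\|^2-\gamma\big(2-\gamma\|G\|^2\big)\|Gw_n\|^2-\alpha_n(1-\alpha_n)\|u_n-v_n\|^2.\tag{1.2}$$
*If $L$ is a nonempty closed convex set of such points, then $d(w_n,L)$ is nonincreasing. If it tends to $0$, then $w_n$ converges in norm to some $z\in L$, and $\|w_n-z\|\le2d(w_n,L)$.*

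**Lemma 1.5** *Let $\mathbf R,\mathbf R'\in\mathcal F_b$, let $\{w_n\}$ be an orbit of $\mathbf R$, and let $w_0'\in H$ and $\varepsilon>0$. Some orbit of $\mathbf R'$ from $w_0'$, with the same parameters, satisfies*
$$\|w_n-w_n'\|\le\|w_0-w_0'\|+n(1+\|w_0\|)\varrho(\mathbf R,\mathbf R')+\varepsilon\qquad(n\ge0).$$

*Proof* Since $\|u_n\|\le\|w_0\|$, we have $d(v_n,R'_{i(n)}u_n')\le(1+\|w_0\|)\varrho(\mathbf R,\mathbf R')+\|w_n-w_n'\|$. As in Nadler [14], choose $v_n'$ attaining this distance up to $2^{-n-1}\varepsilon$, and use induction. □

**Lemma 1.6** [15] *Let $L(t)$, $0\le t\le\tau$, be nonempty bounded closed convex sets in a Hilbert space, $\Lambda$-Lipschitz in $t$ for $\tilde H$. For $z\in L(0)$ there is a unique Lipschitz curve $\xi$ with $\xi(0)=z$, $\xi(t)\in L(t)$ and, for almost every $t$,*
$$\langle\dot\xi(t),q-\xi(t)\rangle\ge0\qquad(q\in L(t)).\tag{1.3}$$
*Moreover, $\|\dot\xi\|\le\Lambda$ almost everywhere.*

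## 2 Sweeping process for MSSEP

In this section we construct the outer approximations. Let $S_1,\dots,S_m\subseteq H$, where $m=2N$, be the sets $C_j\times H_2$ and $H_1\times Q_j$. For $I\subseteq\{1,\dots,m\}$ put $K_I=V\cap\bigcap_{i\in I}S_i$, with $K_\emptyset=V$. Let $D_r=\{w\in V:\|w\|\le r\}$.

**Definition 2.1** A *cut with label $i$* is a continuous affine function $\ell$ on $H$ with $\ell\le0$ on $S_i$. An *$I$-schedule* on $[0,\tau]$ or $[0,\infty)$ is a moving set
$$L(t)=\{w\in V:\lambda_k(t)\ell_k(w)\le1\text{ for all }k\}.$$
Here the $\ell_k$ are cuts with labels in $I$, the $\lambda_k$ are nondecreasing Lipschitz functions with $\lambda_k(0)=0$, and on each bounded interval all but finitely many $\lambda_k$ vanish. To *append* $L'$ to a schedule on $[0,\tau]$ with *final set* $M=L(\tau)$ means to put $L(\tau+t)=M\cap L'(t)$.

Thus $L(0)=V$, the sets decrease, and each $L(t)$ contains $V\cap K_I^\delta$ for some $\delta>0$.

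For finitely many cuts and a vector $\lambda\ge0$, put $L_\lambda=\{w\in V:\lambda_k\ell_k(w)\le1\text{ for all }k\}$ and $\mu=\max_k\sup_{D_r}|\ell_k|$. For every closed convex $E\ni0$,
$$\tilde H(E\cap L_\lambda\cap D_r,\;E\cap L_{\lambda'}\cap D_r)\le r\mu\|\lambda-\lambda'\|_\infty.\tag{2.1}$$
Indeed, since $\ell_k(0)\le0$, division by $1+\mu\|\lambda-\lambda'\|_\infty$ maps each of these sets into the other.

Given $z\in V$, apply Lemma 1.6 to $L(t)\cap D_r$ with $r>\|z\|$. Taking $q=0$ shows that $\|\xi\|$ is nonincreasing. The ball is therefore inactive, and (1.3) holds for $L(t)$ itself. We call $\xi$ the *trajectory* from $z$. Inequality (1.3) has two consequences.

(a) If $q\in L(t)$, then $\|\xi(\cdot)-q\|$ is nonincreasing on $[0,t]$. In particular, the trajectory from $q$ is constant on $[0,t]$.

(b) Trajectories $\xi,\xi'$ of schedules $L,L'$ that lie in $D_r$ satisfy, almost everywhere,
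$$\frac d{dt}\|\xi-\xi'\|^2\le2\big(\|\dot\xi\|+\|\dot\xi'\|\big)\,\tilde H\big(L(t)\cap D_r,L'(t)\cap D_r\big).$$
In particular, the distance between two trajectories of one schedule is nonincreasing.

An $I$-schedule on $[0,\infty)$ is *complete* if every trajectory converges in norm to a point of $K_I$. By (a), it suffices that $d(\xi(t),K_I)\to0$.

To construct complete schedules we need two lemmas.

**Lemma 2.2** *Let $M$ be the final set of a schedule, $z\in M$, and $L$ a complete $J$-schedule. The trajectory $\xi$ of $M\cap L(t)$ from $z$ converges in norm to a point of $M\cap K_J$.*

*Proof* Choose $\delta>0$ with $D_\delta\subseteq M$. Since $0\in L(t)$, the sum rule for normal cones in $V$ gives $-\dot\xi(t)=a+a'$ for almost every $t$, with $a$ normal to $M$ and $a'$ normal to $L(t)$ at $\xi(t)$. Then
$$\delta\|a\|\le\langle a,\xi\rangle\le-\langle\dot\xi,\xi\rangle.$$
Let $\xi_s$ be the trajectory of $L$ from $\xi(s)$. By (a), $\xi_s(s)=\xi(s)$. Monotonicity of the normal cone of $L(t)$ gives $\frac12\frac d{dt}\|\xi-\xi_s\|^2\le2\|z\|\|a\|$. Hence
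$$\|\xi(t)-\xi_s(t)\|^2\le\frac{2\|z\|}\delta\big(\|\xi(s)\|^2-\|\xi(t)\|^2\big)\qquad(t\ge s).$$
The right side tends to $0$ as $s\to\infty$, uniformly in $t\ge s$. Each $\xi_s$ converges to a point of $K_J$, so $\xi$ does too. Its limit lies in $M$. □

**Lemma 2.3** *Let $I\ne\emptyset$, and suppose that a complete $J$-schedule exists whenever $\emptyset\ne J\subsetneq I$. Let $M$ be the final set of an $I$-schedule, $z\in M$ and $\varepsilon>0$. One can append an $I$-schedule of finite duration that carries $z$ to within $2\varepsilon$ of $K_I$.*

*Proof* We first move $z$ close to a point at which one cut for each $i\in I$ is violated by the same amount. From that point the cuts will push along a straight line.

*Step 1.* List the nonempty proper subsets of $I$ as $J_1,\dots,J_s$ in order of nonincreasing size; the list is empty if $|I|=1$. Let $L^k$ be a complete $J_k$-schedule. For $\mathbf t\in[0,\infty)^s$, append successively the restrictions of $L^k$ to $[0,t_k]$. Let $M_k(\mathbf t)$ and $z_k(\mathbf t)$ be the final set and the position of $z$ after the $k$th piece, with $M_0=M$ and $z_0=z$.

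By (2.1) and (b), $z_k(\mathbf t)$ is continuous in $\mathbf t$. So is its projection onto $M_l(\mathbf t)\cap K_J$, for any $l$ and $J$. Indeed, this projection lies in $D_{\|z\|}$, estimate (2.1) applies with $E=K_J$, and projections onto bounded closed convex sets depend continuously on the point and the set.

By (a) and Lemma 2.2, $d(z_k(\mathbf t),M_{k-1}(\mathbf t)\cap K_{J_k})$ decreases to $0$ as $t_k\to\infty$. Dini's theorem therefore lets us choose $\tau_1,\dots,\tau_s$ successively so that
$$d\big(z_k(\mathbf t),M_{k-1}(\mathbf t)\cap K_{J_k}\big)<\varepsilon\quad\text{if }t_k=\tau_k\text{ and }t_l\le\tau_l\text{ for }l<k.\tag{2.2}$$

*Step 2.* Let $\nu=|I|$, and let $\Delta$ be the simplex of probability vectors $\omega=(\omega_i)_{i\in I}$. For $\emptyset\ne J\subsetneq I$ put
$$g_J(\omega)=\Big(\min_{i\in J}\omega_i-\max_{i\in I\setminus J}\omega_i\Big)_+.$$
The sets $J$ with $g_J(\omega)>0$ form a chain, and each contains every index at which $\omega$ is maximal. There are at most $\nu-1$ of them, and $\sum_Jg_J=\max\omega-\min\omega$. Thus, if $\min\omega=0$, some $g_J(\omega)$ exceeds $\nu^{-2}$.

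Put $t_k(\omega)=\tau_k\min\{1,\nu^2g_{J_k}(\omega)\}$, $M_\omega=M_s(\mathbf t(\omega))$ and $z_\omega=z_s(\mathbf t(\omega))$. We claim that
$$d(z_\omega,M_\omega\cap K_J)<\varepsilon\quad\text{whenever }g_J(\omega)\ge\nu^{-2}.\tag{2.3}$$
Let $J=J_k$, so that $t_k(\omega)=\tau_k$. If $l\ge k$ and $t_l(\omega)>0$, the chain property and the ordering give $J_l\subseteq J_k$, whence $L^l(t)\supseteq K_{J_k}$ for all $t$. Therefore $M_\omega\cap K_{J_k}=M_{k-1}(\mathbf t(\omega))\cap K_{J_k}$. Now (2.3) follows from (2.2) and (a).

Let $\mu_J=(g_J-\nu^{-2})_+$ for $J\ne\emptyset$, and $\mu_\emptyset=\min\omega$. Their sum is positive on $\Delta$, so
$$y_\omega=\frac{\sum_{J\subsetneq I}\mu_J(\omega)P_{M_\omega\cap K_J}z_\omega}{\sum_{J\subsetneq I}\mu_J(\omega)}$$
is continuous in $\omega$. We have $y_\omega\in M_\omega$ and $\|y_\omega-z_\omega\|<\varepsilon$. Moreover,
$$y_\omega\in S_i\quad\text{if }\min\omega=0\text{ and }\omega_i=\max\omega.\tag{2.4}$$

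*Step 3.* Every $M_\omega$ contains $M_s(\tau_1,\dots,\tau_s)$, and hence contains $V\cap K_I^\delta$ for one $\delta\in(0,\varepsilon)$. For $y\in V$ and $\beta>0$, let $p_\beta(y)$ minimize
$$\|w-y\|^2+\beta\sum_{i\in I}d(w,S_i)^2\quad\text{over }w\in V.$$
The minimum is at most $d(y,K_I)^2$. So, as $\beta\to\infty$, every weak cluster point of $p_\beta(y)$ equals $P_{K_I}y$, and the convergence is in norm. The proximal mappings $p_\beta$ are nonexpansive, so the convergence is uniform on the compact set $\{y_\omega:\omega\in\Delta\}$.

Fix $\beta$ such that $p_\omega=p_\beta(y_\omega)$ satisfies $d(p_\omega,K_I)<\delta$ for all $\omega$. Then $p_\omega\in M_\omega$. The function
$$\ell_i^\omega(w)=\beta\langle p_\omega-P_{S_i}p_\omega,\,w-p_\omega\rangle$$
is a cut with label $i$, and the optimality condition for $p_\omega$ reads
$$\sum_{i\in I}\ell_i^\omega(w)=\langle y_\omega-p_\omega,w-p_\omega\rangle\qquad(w\in V).\tag{2.5}$$

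Put $\varphi_i(\omega)=\ell_i^\omega(y_\omega)$. By Brouwer's theorem, $\omega\mapsto P_\Delta(\omega+\varphi(\omega))$ has a fixed point $\omega$. At this point $\varphi_i=\max\varphi$ whenever $\omega_i>0$. Append the schedule belonging to this $\omega$, and write $y,p,\ell_i$ for $y_\omega,p_\omega,\ell_i^\omega$.

If $y=p$, then $d(z_\omega,K_I)<2\varepsilon$ and we are done. Otherwise $\max\varphi>0$ by (2.5). If $\min\omega=0$, then (2.4) gives an index with $\omega_i>0$ and $\varphi_i\le0$, which is impossible. Hence all $\omega_i$ are positive, and
$$\ell_i(y)=c:=\|y-p\|^2/\nu,\qquad\ell_i(p)=0\qquad(i\in I).$$

*Step 4.* Append the schedule $\{w\in V:t\,\ell_i(w)/c\le1,\ i\in I\}$. Its trajectory from $y$ is
$$\xi(t)=p+\min\{1,1/t\}(y-p).$$
Indeed, $\xi(t)$ lies in $M_\omega$ and satisfies the new constraints. For $t>1$ and $q$ in the current set, (2.5) gives $\langle y-p,q-p\rangle\le\nu c/t=\langle y-p,\xi(t)-p\rangle$, which is (1.3). Stop when $d(\xi(t),K_I)<\varepsilon$. By (b), the trajectory from $z_\omega$ is then within $2\varepsilon$ of $K_I$. □

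**Theorem 2.4** *For every nonempty $I$ there is a complete $I$-schedule such that, for each $i\in I$, the sets $\{w\in H:\lambda_k(t)\ell_k(w)\le1\}$ with label $i$ and $t\ge0$ have intersection $S_i$.*

*Proof* We use induction on $|I|$. For $|I|=1$ the hypothesis of Lemma 2.3 is empty. By separability, $S_i=\bigcap_{j\ge1}\{\ell_{i,j}\le0\}$ for suitable cuts. Let $\{z_n\}$ run infinitely often through each point of a countable dense subset of $V$.

Start with the empty schedule. At stage $n$, use Lemma 2.3 to carry the current position of the trajectory from $z_n$ to within $1/n$ of $K_I$. Then append $\{w\in V:t\,\ell_{i,j}(w)\le1,\ i\in I,\ j\le n\}$ for $0\le t\le n$.

The resulting schedule has the stated intersections. By (a), $d(\xi(t),K_I)\to0$ for a dense set of initial points. By (b), this holds for all of them. □

Fix such a schedule $L$ for $I=\{1,\dots,m\}$, so that $K_I=\Gamma$.

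**Corollary 2.5** *There are times $t_k\uparrow\infty$ for which the sets $L_k=L(t_k)$ have the following property. Suppose that $z_k\in L_k$ is a bounded sequence and, for all large $k$,*
$$\|z_{k+1}-q\|\le\|z_k-q\|+\varepsilon_k\qquad(q\in L_{k+1}),$$
*where $\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$. Then $d(z_k,\Gamma)\to0$.*

*Proof* Let $\Lambda_n\ge1$ be a Lipschitz constant of $L(t)\cap D_n$ on $[0,n]$. Divide $[n-1,n]$ into intervals $[t_k,t_{k+1}]$ of length at most $2^{-n}\Lambda_n^{-2}$, and put $h_k=\Lambda_n(t_{k+1}-t_k)$. Then $\sum h_k^2<\infty$.

Take $l$ large, with $t_l>\sup_k\|z_k\|$. Let $\xi$ be the trajectory from $z_l$, so that $\xi(t_l)=z_l$. For $k\ge l$ and almost every $t\in[t_k,t_{k+1}]\subseteq[n-1,n]$, inequality (1.3) gives
$$\frac d{dt}\|\xi(t)-z_k\|^2\le2\|\dot\xi(t)\|\,d(z_k,L(t))\le2\Lambda_n^2(t-t_k).$$
Integrate, and use the hypothesis with $q=\xi(t_{k+1})$. The numbers $e_k=\|z_k-\xi(t_k)\|$ then satisfy $e_{k+1}\le(e_k^2+h_k^2)^{1/2}+\varepsilon_k$. Since $L$ is complete,
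$$\limsup_kd(z_k,\Gamma)\le\Big(\sum_{k\ge l}h_k^2\Big)^{1/2}+\sum_{k\ge l}\varepsilon_k.$$
Let $l\to\infty$. □

## 3 Iterative algorithm for MSSEP with compact values

In this section we build one strongly convergent family and then insert it into an arbitrary family by a small perturbation.

Fix a dense sequence $\{\bar w_i\}$ in $H$. Let $\Omega_k$ be the set of data $(w_0,\gamma,\{\alpha_n\})$ with
$$w_0\in\{\bar w_1,\dots,\bar w_k\},\qquad\tfrac1k\le\gamma\le k,\qquad\gamma\|G\|^2\le2-\tfrac1k,\qquad\tfrac1k\le\alpha_n\le1-\tfrac1k.$$
These sets increase and are compact in the product topology. Their union contains all admissible data with $w_0\in\{\bar w_i\}$.

The first lemma combines Moreau's interior point argument [16] with the stability of convergence under summable errors [17].

**Lemma 3.1** *Suppose that all orbits of $\mathbf U\in\mathcal F_s$ converge in norm to points of a closed set $E$. Suppose also that each member of $\hat{\mathbf R}\in\mathcal F_b$ sends $q$ to $\{q\}$ whenever $\|q\|\le\delta$, where $\delta>0$. Then all orbits of the memberwise composition $\hat{\mathbf R}\mathbf U$ converge in norm to points of $E$.*

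*Proof* Put $u_n'=U_{i(n)}u_n$. For $\|q\|\le\delta$ we have $\|v_n-q\|\le\|u_n'-q\|$. Squaring and optimizing over $q$ gives
$$2\delta\|v_n-u_n'\|\le\|u_n'\|^2-\|v_n\|^2\le\|u_n\|^2-\|v_n\|^2.$$
Let $e_n=(1-\alpha_n)(v_n-u_n')$. By convexity, $\|w_{n+1}\|^2\le\|w_n\|^2-2\delta\|e_n\|$, so $\sum\|e_n\|<\infty$.

Now $w_{n+1}=\alpha_nu_n+(1-\alpha_n)U_{i(n)}u_n+e_n$. If $l$ is a multiple of $N$, the sequence $\{w_n\}_{n\ge l}$ therefore stays within $\sum_{n\ge l}\|e_n\|$ of an orbit of $\mathbf U$. Let $l\to\infty$. □

**Lemma 3.2** *There is a strongly convergent family $\mathbf U\in\mathcal F_s$ whose members have fixed point sets exactly $C_j$ and $Q_j$. Each member is a countable convex combination of the identity and projections onto half-spaces.*

*Proof* A cut for $C_j\times H_2$ depends only on $x$, and a cut for $H_1\times Q_j$ depends only on $y$. So the nontrivial constraints with label $i$ in $L_k$ define finitely many half-spaces of $H_1$ or of $H_2$. Let $W_i^k$ be the mean of the identity and the projections onto them. For numbers $0<\eta_l\le2^{-l}$ to be chosen, let $\mathbf U^k$ and $\mathbf U$ have the members
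$$\mathrm{Id}+\sum_{l=1}^k\eta_l(W_i^l-\mathrm{Id})\qquad\text{and}\qquad\mathrm{Id}+\sum_{l=1}^\infty\eta_l(W_i^l-\mathrm{Id}),\qquad1\le i\le m.$$

A convex combination, with positive weights, of projections onto sets containing $0$ fixes exactly their intersection. This follows from $\|Px\|^2\le\|x\|^2-\|x-Px\|^2$. Hence $\mathbf U$ has the required fixed point sets by Theorem 2.4, and the common fixed points of $\mathbf U^k$ in $V$ form $L_k$.

The orbits of the identity family are $T^nw_0$, and they converge to $P_Vw_0$ by the spectral theorem. The members of $\mathbf U^k$ fix a ball about $0$. By Lemma 3.1, each orbit $\{w_n^k\}$ of $\mathbf U^k$ converges to some $z_k\in V$. By (1.2) and continuity, $z_k\in L_k$.

Once $\eta_1,\dots,\eta_k$ are chosen, Dini's theorem gives $n_k$ with $d(w_{n_k}^k,L_k)\le2^{-k}$ for all data in $\Omega_k$. We require the later weights to satisfy
$$m\,n_k\Big(1+\max_{i\le k}\|\bar w_i\|\Big)\eta_l\le2^{-l}\qquad(l>k).$$
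This puts only finitely many conditions on each $\eta_l$.

Fix data in some $\Omega_{k_0}$, let $\{w_n\}$ be the orbit of $\mathbf U$, and let $k\ge k_0$. Both $\mathbf U^{k+1}$ and $\mathbf U$ are within $m\sum_{l>k}\eta_l$ of $\mathbf U^k$. Lemmas 1.4 and 1.5 give
$$\|w_{n_k}^{k+1}-z_k\|\le3\cdot2^{-k},\qquad\|w_{n_k}-z_k\|\le3\cdot2^{-k}.$$
For $q\in L_{k+1}$ it follows that
$$\|z_{k+1}-q\|\le\|w_{n_k}^{k+1}-q\|\le\|z_k-q\|+3\cdot2^{-k}.$$
Since $\|z_k\|\le\|w_0\|$, Corollary 2.5 gives $d(z_k,\Gamma)\to0$. Hence $d(w_n,\Gamma)\to0$. Lemma 1.5 extends this to every initial point, and Lemma 1.4 gives norm convergence. □

**Lemma 3.3** *Let $0\in C$, $R\in\mathcal N_b(C)$ and $0<\delta<1$. There is $\hat R\in\mathcal N_b(C^\delta)$, each value of which is a singleton or a value of $R$, with the following property. For $W\in\mathcal N_b(C)$ put*
$$W_\delta x=(1-\delta)x+\delta Wx,\qquad R'x=\overline{\hat R(W_\delta x)}.$$
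*Then $R'\in\mathcal N_b(C)$, $\varrho(R,R')\le4\delta$, and $R'=W_\delta$ on $C^\delta$.*

*Proof* Let $\Pi$ be the proximal mapping of $2\delta\,d(\cdot,C)$. It moves $x$ towards $P_Cx$ by the distance $\min\{2\delta,d(x,C)\}$. Define
$$\hat Rx=\begin{cases}\{2P_{C^\delta}x-x\},&d(x,C)\le2\delta,\\ R(\Pi x),&d(x,C)\ge2\delta.\end{cases}$$
Both formulas are nonexpansive on the whole space, and both give $\{P_Cx\}$ when $d(x,C)=2\delta$. Splitting a segment at such a point shows that $\hat R$ is nonexpansive. Thus $\hat R\in\mathcal N_b(C^\delta)$.

In the first region, $\hat Rx$ and $Rx$ lie within $2\delta$ of $P_Cx$. In the second, $\|\Pi x-x\|=2\delta$. So $\tilde H(\hat Rx,Rx)\le4\delta$ everywhere. Points of $W_\delta x$ lie within $2\delta\|x\|$ of $x$, whence $\tilde H(R'x,Rx)\le4\delta+2\delta\|x\|$. Finally, compositions preserve nonexpansiveness, and $W_\delta$ maps $C^\delta$ into itself. □

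**Theorem 3.4** *For every consistent MSSEP (1.1), the regular, strongly convergent families form a dense $G_\delta$ set in $\mathcal F_c$, and likewise in $\mathcal F_s$. In $\mathcal F_b$, regularity is generic and the strongly convergent families are dense.*

*Proof* A mapping $R\in\mathcal N_*(C)$ is regular exactly when, for every $k$,
$$\inf\{d(x,Rx):\|x\|\le k,\ d(x,C)\ge1/k\}>0.$$
Each of these conditions is open. For $0<\kappa<1$, the mapping $R_\kappa=(1-\kappa)R+\kappa P_C$ is within $\kappa$ of $R$ and satisfies $d(x,R_\kappa x)\ge\kappa\,d(x,C)$. So the regular families form a dense $G_\delta$ set in each of the three spaces.

Next let $\mathbf R\in\mathcal F_*$, and take $\mathbf U$ from Lemma 3.2. The family $\mathbf U_\delta$ is strongly convergent, because its orbits are orbits of $\mathbf U$ with other admissible $\alpha_n$. Apply Lemma 3.3 to each member. The family $\hat{\mathbf R}\mathbf U_\delta$ lies in $\mathcal F_*$, is within $4m\delta$ of $\mathbf R$, and is strongly convergent by Lemma 3.1. This proves density.

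It remains to show that the strongly convergent families form a $G_\delta$ set in $\mathcal F_c$, and hence in $\mathcal F_s$. Let $\mathcal O_k$ consist of the families in $\mathcal F_c$ for which there is $n$ with
$$\sup d(w_n,\Gamma)<1/k,$$
where the supremum runs over all orbits with data in $\Omega_k$. By Lemma 1.5, $\mathcal O_k$ is open. By Lemmas 1.4 and 1.5, every family in $\bigcap_k\mathcal O_k$ is strongly convergent.

Conversely, let $\mathbf R\in\mathcal F_c$ be strongly convergent. The mappings $R_j$ have closed graphs and send compact sets to compact sets. Hence the orbits with data in $\Omega_k$ form a compact subset of $H^{\mathbb N}$. The relatively open sets $\{d(w_n,\Gamma)<1/(2k)\}$ increase with $n$ and cover it, so one of them covers it. Thus $\mathbf R\in\mathcal O_k$ for every $k$. Baire's theorem completes the proof. □

**Remark 3.5** The construction uses the whole problem and gives no practical rule for the weights. In general there is also no uniform rate. Suppose that $\{z_k\}$ is bounded, $Gz_k\to0$ and $d(z_k,S_i)\to0$ for all $i$, but $\inf_kd(z_k,\Gamma)>0$. For any family and fixed parameters, the $n$th iterate from $z_k$ is $z_k+o(1)$ as $k\to\infty$. So no family converges uniformly on bounded sets.

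## 4 Iterative algorithm for SEP with closed bounded values

In this section we show that compactness of the values cannot be dropped from Theorem 3.4, and that the generic set depends on the operators. Let $N=1$ and $H_2=\{0\}$, and let $C\ne\{0\}$ be a closed convex cone. The SEP is then to find $x\in C$ with $Ax=0$. Put $C^*=\{g:\langle g,p\rangle\ge0\text{ for all }p\in C\}$. The cone is *acute* if $C\subseteq C^*$, as are the positive cones of $\ell^2$ and $L^2$.

**Algorithm 4.1** Fix an admissible $\gamma$ and take $\alpha_n=\frac12$ in Algorithm 1.2:
$$u_n=w_n-\gamma A^*Aw_n,\qquad v_n\in Ru_n,\qquad w_{n+1}=\tfrac12(u_n+v_n).$$

We shall use the largest element of $\mathcal N_b(C)$.

**Lemma 4.2** *The mapping $Wx=\{v:v-x\in C^*,\ \|v\|\le\|x\|\}$ belongs to $\mathcal N_b(C)$, and $Rx\subseteq Wx$ for every $R\in\mathcal N_b(C)$.*

*Proof* Since $C$ is a cone, $v\in Wx$ exactly when $\|v-p\|\le\|x-p\|$ for all $p\in C$. This gives the inclusion, and also $Wp=\{p\}$ on $C$. If $v\in Wx$, the map that fixes $C$ and sends $x$ to $v$ is nonexpansive. By the Kirszbraun–Valentine theorem it extends nonexpansively to any point $x'$. Its value there lies in $Wx'$, within $\|x-x'\|$ of $v$. □

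**Theorem 4.3** *Let $C$ be acute, let $A$ have closed range, and let $C\cap\ker A=\{0\}$. Put $\sigma=\inf\{\|Ax\|:x\in C,\ \|x\|=1\}$.*

(i) *If $\sigma>0$, a generic $R\in\mathcal N_b(C)$ is strongly convergent.*

(ii) *If $\sigma=0$, a generic $R\in\mathcal N_b(C)$ has an orbit under Algorithm 4.1 that converges weakly but not in norm.*

For example, (ii) applies to the positive cone of $\ell^2$ with $Ax=\sum_{k\ge1}x_k/k$.

*Proof* A generic $R$ is regular. For such $R$, inequality (1.2) gives $u_n-w_n\to0$, $Au_n\to0$ and $d(u_n,C)\to0$. So every orbit converges weakly to $0$. If $\sigma>0$, then $\sigma\|P_Cu_n\|\le\|AP_Cu_n\|\to0$, which proves (i).

Let $\sigma=0$. Since $A$ has closed range, $T$ has norm less than $1$ on $V^\perp$, and there are unit vectors $f_k\in V$ with $d(f_k,C)\to0$. They converge weakly to $0$. Also, the cone $P_V(C^*)$ is dense in $V$, because its dual cone in $V$ is $C\cap V=\{0\}$.

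Let $\phi_{k,l,n}(R)$ be the infimum of $\|w_n-f_l\|$ over the orbits of Algorithm 4.1 with $w_0=f_k$. By Lemma 1.5 it is $2n$-Lipschitz in $R$. Hence
$$\mathcal U_j=\Big\{R:\limsup_{l\to\infty}\phi_{k,l,n}(R)<2^{-j}\text{ for some }k\ge j\text{ and }n\ge1\Big\}$$
is open. To prove that it is dense, take any $R$ and $\delta\in(0,1)$, and form $R'$ as in Lemma 3.3 with $W$ from Lemma 4.2. We show that $R'\in\mathcal U_j$.

For $\kappa>0$ consider the spiral
$$\zeta(s)=(\zeta_1(s),\zeta_2(s))=e^{-\kappa s}(\cos s,\sin s),\qquad0\le s\le s^*=\operatorname{arccot}\kappa.$$
Here $\zeta_1$ decreases, $\zeta_2$ increases, and $\langle\zeta,\zeta'\rangle\le-2c$ for some $c>0$. Fix $\kappa$ so small that $\zeta_1(s^*)+1-\zeta_2(s^*)<2^{-j-2}$, and fix $k\ge j$ with $d(f_k,C)<\delta/4$. For $g\in C^*$ and an index $l$ put
$$\chi(s)=f_k+(1-\zeta_1(s))g+\zeta_2(s)P_Cf_l.$$
Since $C$ is acute, the increments of $\chi$ lie in $C^*$. The projection $\pi=P_V\chi$ is
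$$\pi=\zeta_1f_k+\zeta_2f_l+(1-\zeta_1)(f_k+P_Vg)+\zeta_2P_V(P_Cf_l-f_l).$$
As $l\to\infty$, both $\langle f_k,f_l\rangle$ and $P_Cf_l-f_l$ tend to $0$. So we can fix $g$ with $\|f_k+P_Vg\|$ so small that, for all large $l$ and all $s$,
$$d(\pi(s),C)\le\delta/2,\qquad\langle\pi(s),\pi'(s)\rangle\le-c,\qquad\|\pi(s^*)-f_l\|\le2^{-j-1}.$$

Let $s_i=is^*/n$ and $g_i=\chi(s_{i+1})-\chi(s_i)\in C^*$. Define $w_0=f_k$, $u_i=Tw_i$ and $w_{i+1}=u_i+g_i$ for $i<n$. The constants in the following estimates do not depend on $i$ or $l$. We have $\|g_i\|=O(1/n)$ and $P_Vu_i=P_Vw_i=\pi(s_i)$. Since $T$ contracts $V^\perp$, the components of $w_i$ and $u_i$ in $V^\perp$ are $O(1/n)$. Therefore
$$\langle u_i,g_i\rangle\le\tfrac12\big(\|\pi(s_{i+1})\|^2-\|\pi(s_i)\|^2\big)+O(n^{-2})\le-\frac{cs^*}n+O(n^{-2}).$$
For large $n$, chosen independently of $l$, we get $u_i\in C^\delta$ and $\|u_i+2g_i/\delta\|\le\|u_i\|$. Thus $u_i+2g_i\in W_\delta u_i=R'u_i$, so $w_0,\dots,w_n$ begins an orbit of $R'$. Since $\|w_n-f_l\|\le2^{-j-1}+O(1/n)$, we conclude that $R'\in\mathcal U_j$.

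Finally, let $R$ be regular and lie in every $\mathcal U_j$, with witnesses $k(j)\ge j$ and $n(j)$. Choose $3\le j_1<j_2<\cdots$ such that
$$\phi_{k(j_i),\,k(j_{i+1}),\,n(j_i)}(R)<2^{-j_i}.$$
Lemma 1.5 joins the corresponding orbit pieces into one orbit, with the errors adding up. This orbit passes within $\sum_i2^{-j_i}\le1/4$ of each unit vector $f_{k(j_i)}$, at increasing times. So it does not converge in norm to its weak limit $0$. □

The last theorem uses the Gaussian vectors from the examples of Bauschke and Tung [6].

**Theorem 4.4** *Let $C$ be the positive cone of $\ell^2\times\ell^2$. If $R\in\mathcal N_b(C)$ is demi-closed at the origin and $\operatorname{Fix}(R)=C$, then there is a compact operator $A$ for which Algorithm 4.1, with $\gamma=1$, has an orbit that does not converge in norm.*

*Proof* Put $\tau_k=\log k$ and $q_k=\big(e^{-\tau_k^2/2}\tau_k^i/\sqrt{i!}\big)_{i\ge0}$. These are nonnegative unit vectors that converge weakly to $0$, and $\langle q_j,q_k\rangle=e^{-(\tau_j-\tau_k)^2/2}$. Let $c_j=\langle q_j,q_{j+1}\rangle$ and $b_j=q_{j+1}-c_jq_j$. Then $1-c_j\le j^{-2}$ and $\|b_j\|\le1$. Since $e^{-s^2/2}\le e^{2-2s}$,
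$$0\le\langle b_j,q_k\rangle\le e^2(j+1)^2/k^2\qquad(j\le k).$$
With $\{e_j\}$ the standard basis, put
$$a_j=(2^{-j}b_j,-e_j),\qquad h_k=\sum_{j\le k}2^{-j}\langle b_j,q_k\rangle e_j,\qquad p_k=(q_k,h_k).$$
Then $p_k\in C$, $\|h_k\|=O(k^{-2})$, and $\langle a_j,p_k\rangle=0$ for $j\le k$. Define $Aw=(\sigma_j\langle a_j,w\rangle)_{j\ge1}$ with $0<\sigma_j\le2^{-j}$. This operator is compact and $\|A\|\le1$.

Consider orbits with $\|w_0\|\le1$, and write $u_n=(x_n,x_n')$. If $\langle b_k,x_n\rangle<-2^{-k}$, then
$$|\langle a_k,u_n\rangle|\ge4^{-k}/2\quad\text{or}\quad\langle e_k,x_n'\rangle\le-4^{-k}/2.$$
In the first case $\|Aw_n\|\ge\|Au_n\|\ge\sigma_k4^{-k}/2$. In the second, $u_n$ lies in a fixed weakly compact set disjoint from $C$, on which $d(u,Ru)$ has a positive lower bound by demi-closedness. By (1.2), the number of such $n$ has a bound $m_k$ that depends only on $R$, $k$ and $\sigma_k$.

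Since $\|A^*Ap_k\|\le2\|p_k\|\sum_{j>k}\sigma_j^2$, we can choose the $\sigma_j$ successively so that $m_k\|A^*Ap_k\|\le2^{-k}$. By Lemma 4.2, $w_{n+1}-u_n\in C^*$, so
$$\langle u_{n+1},p_k\rangle\ge\langle u_n,p_k\rangle-\|A^*Ap_k\|.$$

Start from $w_0=(q_l,0)$ and put $n_{l-1}=0$. For $k\ge l$, let $n_k$ be the first $n\ge n_{k-1}$ with $\langle b_k,x_n\rangle\ge-2^{-k}$, and let $r_k=\langle x_{n_{k-1}},q_k\rangle$. Since $n_k-n_{k-1}\le m_k$, we have $\langle x_{n_k},q_k\rangle\ge r_k-2^{-k}-2\|h_k\|$. Hence
$$r_{k+1}\ge r_k-(1-c_k)-2^{1-k}-2\|h_k\|.$$
The losses are summable, and the initial value $r_l$ tends to $1$ as $l\to\infty$ because $A$ is compact. For large $l$ we thus have $r_k\ge1/2$ for all $k\ge l$. Since $q_k$ converges weakly to $0$, the set $\{x_n\}$ is not relatively compact, and the orbit does not converge in norm. □
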